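# Global finite termination of a damped Newton method for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Kanzow proved that Harker and Pang's damped Newton method solves a linear complementarity problem in one step once an iterate is close enough to a b-regular solution. For positive semidefinite matrices we remove both the closeness and the regularity assumption. We complete the method by a least squares rule for singular Newton matrices, and we admit every stepsize that passes the first kink along the search direction and satisfies an Armijo test up to a summable tolerance. From any starting point, the method then stops after finitely many iterations with an exact solution or a certificate of infeasibility. For P-matrices, neither the completion nor the tolerance is needed. There, global finite termination holds if a positive row scaling makes the matrix positive semidefinite, or if short steps pass the first kink by at most an explicit matrix-dependent fraction of their length. In the worst case, this fraction is optimal up to an absolute constant.

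*Keywords:* linear complementarity problems; nonsmooth equations; Newton's method; singular Jacobians; global convergence; finite termination

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$

The problem is *infeasible* if the two inequalities are inconsistent. It is *monotone* if $M$ is positive semidefinite, where symmetry is not required. Monotone problems include the optimality conditions of linear and convex quadratic programs. The solutions of LCP$(q,M)$ are the zeros of

$$H(x):=\min\{x,Mx+q\},$$

the minimum being taken in each component.

Harker and Pang [8], building on Pang [14], applied Newton's method to $H$ with a line search on $\|H\|^2$. In order to solve only linear systems, they proposed to step across the first kink of $H$ along the search direction; see also [5]. Fischer and Kanzow [7, Theorems 12 and 13] proved that the method finds a solution $x^*$ in one step from every sufficiently close iterate, provided that $x^*$ is b-regular. This condition means that all Newton matrices belonging to $x^*$ are nonsingular. Their theorem leaves open whether the iterates ever come close to a solution, and what happens without regularity.

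The main result of this paper, Theorem 7, answers both questions for monotone problems. Where the Newton matrix is singular, we take the search direction from one linear least squares problem. We admit every stepsize that passes the first kink and satisfies the Armijo test up to a summable tolerance. The method then terminates for every $q$ and every starting point, with a solution or a proof of infeasibility. Solutions may be degenerate and nonisolated, and the solution set may be unbounded or empty.

Several earlier works are related. Sun, Han and Zhao [17] also proved finite termination of the damped method when it converges, and they proposed a different algorithm to avoid nonconvergence. Roubal [16] recently gave explicit tests for one-step termination of a semismooth\* Newton method, assuming that all principal submatrices are nonsingular. The undamped iteration is globally finite for M-matrices [9], but it can cycle for P-matrices [2]. Dussault, Frappier and Gilbert obtained a lower bound on the number of Harker–Pang iterations [5]. In [6] they enforce global convergence, under regularity assumptions, by choosing the direction from a polyhedron. Bai and Dong [1] study another stepsize strategy for nondegenerate matrices. We know of no published global termination theorem for Harker and Pang's stepsizes that covers even all positive definite matrices.

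Finite methods of other types are well known. Path-following methods [11,12,15] change direction exactly at the kinks, and their finiteness rests on the fact that no linear piece is visited twice. That argument is lost as soon as a step crosses a kink. Smoothing methods can also be equipped to return exact solutions, for classes larger than the monotone one [10,18]. Our method uses no smoothing, regularization or anti-cycling rule, and one step may cross any number of kinks.

Section 2 describes the algorithm, and Section 3 contains the main theorem. Section 4 treats Harker and Pang's method for P-matrices, where monotonicity can be replaced by a restriction on the stepsizes but cannot simply be dropped. Section 5 collects some closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathcal I:=\{1,\dots,n\}$. For $\delta\subseteq\mathcal I$ we put $\bar\delta:=\mathcal I\setminus\delta$ and write $x_\delta$ and $M_{\delta\delta}$ for the corresponding subvector and principal submatrix. The Moore–Penrose inverse of $A$ is $A^\dagger$. Arithmetic is assumed to be exact.

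## 2 Mathematical Background and Algorithm

Let $w(x):=x-(Mx+q)$. The kinks of $H$ lie where a component of $w$ vanishes. For $\delta\subseteq\mathcal I$, define the affine map $H^\delta$ by

$$H^\delta_i(x):=\begin{cases}(Mx+q)_i&\text{if } i\in\delta,\\ x_i&\text{if } i\in\bar\delta,\end{cases}$$

and let $A_\delta$ be its Jacobian. Clearly $H\le H^\delta$ on $\mathbb R^n$.

**Definition 1** *Let $\delta\subseteq\mathcal I$.*

(a) *The set $\delta$ is* active *at $x$ if $H^\delta(x)=H(x)$, that is, if $w_\delta(x)\ge0$ and $w_{\bar\delta}(x)\le0$.*

(b) *If $H^\delta$ has a zero, its zero of least norm is the* Newton point *$u^\delta$.*

(c) *The vector $r^\delta$ is the orthogonal projection of $-q$ onto $\ker A_\delta=\{r\mid r_{\bar\delta}=0,\ M_{\delta\delta}r_\delta=0\}$.*

From now on, $M$ is either positive semidefinite or a P-matrix, i.e., a matrix whose principal minors are all positive. In the latter case every $A_\delta$ is nonsingular, so $r^\delta=0$ and $u^\delta$ is the only zero of $H^\delta$. The next lemma deals with the former case.

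**Lemma 2** *Let $M$ be positive semidefinite and $r:=r^\delta$. Then:*

(a) *$(M+M^T)r=0$ and $q^Tr=-\|r\|^2$.*

(b) *$H^\delta$ has a zero if and only if $r=0$.*

(c) *If $r\neq0$, $r\ge0$ and $Mr\ge0$, then LCP$(q,M)$ is infeasible.*

**Proof.** (a) From $r_{\bar\delta}=0$ and $(Mr)_\delta=0$ we get $r^T(M+M^T)r=0$. Since $M+M^T$ is symmetric and positive semidefinite, $(M+M^T)r=0$. The second equation holds because $r+q$ is orthogonal to $r$.

(b) The same reasoning, applied to $M_{\delta\delta}$ and its transpose, gives $\ker M_{\delta\delta}=\ker M_{\delta\delta}^T$. Hence $M_{\delta\delta}x_\delta=-q_\delta$ is solvable if and only if $q_\delta$ is orthogonal to $\ker M_{\delta\delta}$. This means $r=0$.

(c) For $x\ge0$, part (a) yields $r^T(Mx+q)=-x^TMr-\|r\|^2<0$. So $Mx+q\ge 0$ is impossible. □

In the situation of Lemma 2, one least squares problem provides the vector that we need. With $\hat u:=-M_{\delta\delta}^\dagger q_\delta$ we have $r^\delta_\delta=-(M_{\delta\delta}\hat u+q_\delta)$. If this residual vanishes, then $u^\delta_\delta=\hat u$ and $u^\delta_{\bar\delta}=0$.

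**Algorithm 1** *(Damped Newton method with ray steps)*

(S.0) *Choose $x^0\in\mathbb R^n$, $\sigma\in(0,1)$ and numbers $\eta_k\ge0$ with $\sum_k\eta_k<\infty$. Set $k:=0$.*

(S.1) *If $H(x^k)=0$, stop. Otherwise choose any set $\delta_k$ that is active at $x^k$.*

(S.2) *If $r^{\delta_k}=0$ (Newton step), set $v^k:=u^{\delta_k}$ and $\chi_k:=1$, and stop with the solution $v^k$ if $H(v^k)=0$.*

*If $r^{\delta_k}\ne0$ (ray step), set $v^k:=r^{\delta_k}$ and $\chi_k:=0$, and stop with the infeasibility certificate $v^k$ if $v^k\ge0$ and $Mv^k\ge0$.*

(S.3) *Set $\Delta x^k:=v^k-\chi_kx^k$ and compute the first break point*

$$\tau_k:=\sup\{t\ge0\mid \delta_k\text{ is active at }x^k+t\Delta x^k\}.$$

*Choose any $t_k>\tau_k$ with $\chi_kt_k\le1$ and*

$$\|H(x^k+t_k\Delta x^k)\|^2\le(1-\sigma\chi_kt_k)\|H(x^k)\|^2+\eta_k. \tag{1}$$

(S.4) *Set $x^{k+1}:=x^k+t_k\Delta x^k$, $k:=k+1$, and go to (S.1).*

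If $A_{\delta_k}$ is nonsingular, $\Delta x^k$ is the usual Newton direction $-A_{\delta_k}^{-1}H(x^k)$. Moving in the kernel when the Newton equation is inconsistent is a familiar device in piecewise quadratic minimization; see, e.g., Madsen and Nielsen [13]. The number $\tau_k$ is obtained from a ratio test.

**Lemma 3** *Suppose that iteration $k$ reaches (S.3). Then:*

(a) *For $t\ge0$ we have $H(x^k+t\Delta x^k)\le(1-\chi_kt)H(x^k)$, with equality if and only if $t\le\tau_k$.*

(b) *We have $\tau_k<1$ in a Newton step and $\tau_k<\infty$ in a ray step.*

(c) *If $\eta_k>0$ or $\chi_k\tau_k>0$, then every $t_k>\tau_k$ sufficiently close to $\tau_k$ is admissible in (S.3).*

**Proof.** Write $\delta=\delta_k$. In both kinds of steps, $H^\delta(x^k+t\Delta x^k)=(1-\chi_kt)H(x^k)$. The points at which $\delta$ is active form a closed convex set containing $x^k$. Together with $H\le H^\delta$, this gives (a).

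In a Newton step, $\tau_k\ge1$ would imply $H(v^k)=0$. In a ray step, $\tau_k=\infty$ would imply that $v^k-Mv^k$ is nonnegative on $\delta$ and nonpositive on $\bar\delta$. Since $v^k_{\bar\delta}=0$ and $(Mv^k)_\delta=0$, this means $v^k\ge0$ and $Mv^k\ge0$. In either case the algorithm would have stopped in (S.2), which proves (b).

At $t=\tau_k$, the left-hand side of (1) equals $(1-\chi_k\tau_k)^2\|H(x^k)\|^2$. Under either assumption of (c), inequality (1) is strict there, and (c) follows by continuity. □

Thus Algorithm 1 is well defined whenever all $\eta_k$ are positive, however small. For example, fix $\rho\in(0,1)$ and take the first admissible value among $\tau_k+\rho^m(1-\chi_k\tau_k)$, $m=0,1,\dots$ In a Newton step, this rule tries the full step first.

## 3 Finite Termination

We use the abbreviations

$$y^k:=Mx^k+q,\qquad z^k:=Mv^k+\chi_kq,\qquad \theta_k:=\chi_kt_k .$$

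The pairs $(v^k,z^k)$ come from a finite set, and

$$v^k_{\bar\delta_k}=0,\qquad z^k_{\delta_k}=0,\qquad (x^{k+1},y^{k+1})=(1-\theta_k)(x^k,y^k)+t_k(v^k,z^k). \tag{2}$$

By Lemma 3(a) and $t_k>\tau_k$, every step has a nonzero, nonnegative *defect*:

$$d^k:=(1-\theta_k)H(x^k)-H(x^{k+1})\ge0,\qquad d^k\ne0. \tag{3}$$

The main difficulty is to exclude that ever shorter steps lead to a kink. We do this by adding up all future defects, which cannot cancel because of (3).

**Lemma 4** *Suppose that Algorithm 1 generates an infinite sequence with $\sum_kt_k<\infty$. Then $(x^k,y^k)$ converges to some $(\bar x,\bar y)$. Put*

$$P_k:=\prod_{j\ge k}(1-\theta_j),\qquad s_k:=t_kP_{k+1},$$

$$X^k:=\bar x-P_kx^k,\qquad Y^k:=\bar y-P_ky^k,\qquad E^k:=P_kH(x^k)-H(\bar x).$$

*There is an index $K$ such that, for all $k\ge K$, we have $P_k>0$, the set $\delta_k$ is active at $\bar x$, and*

$$X^k=\sum_{j\ge k}s_jv^j,\qquad Y^k=\sum_{j\ge k}s_jz^j,\qquad E^k=\sum_{j\ge k}P_{j+1}d^j. \tag{4}$$

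*Moreover, for $k\ge K$,*

$$\begin{aligned}E^k_i&=Y^k_i=0&&\text{if }\bar x_i>\bar y_i,\\ E^k_i&=X^k_i=0&&\text{if }\bar x_i<\bar y_i,\\ E_i^k&=\min\{-X_i^k,-Y_i^k\}&&\text{if }\bar x_i=\bar y_i.\end{aligned} \tag{5}$$

*In particular, $E^k\neq0$ and $X_i^kY_i^k\ge(E_i^k)^2$ for all $i\in\mathcal I$ and $k\ge K$.*

**Proof.** By (2), $\|x^{k+1}\|\le\|x^k\|+t_k\|v^k\|$. Hence $\{x^k\}$ and $\{\Delta x^k\}$ are bounded, the increments $t_k\Delta x^k$ are summable, and $\{x^k\}$ converges.

Choose $K$ such that, for $k\ge K$, we have $t_k<1$ and $w_i(x^k)$ has the sign of $w_i(\bar x)$ whenever $w_i(\bar x)\ne0$. Then $\delta_k$ is active at $\bar x$, and $0<P_k\to1$. Multiplying (2) and (3) by $P_{k+1}$ gives

$$P_{k+1}(x^{k+1},y^{k+1})-P_k(x^k,y^k)=s_k(v^k,z^k),$$

$$P_kH(x^k)-P_{k+1}H(x^{k+1})=P_{k+1}d^k .$$

Summation yields (4).

If $\bar x_i>\bar y_i$, then $i\in\delta_j$ for all $j\ge K$. Hence $E_i^k=-Y_i^k$, and $Y_i^k=0$ by (2) and (4). The case $\bar x_i<\bar y_i$ is symmetric. If $\bar x_i=\bar y_i$, both numbers equal $H_i(\bar x)$, so $E_i^k=\min\{P_kx_i^k-\bar x_i,\ P_ky_i^k-\bar y_i\}$. This proves (5).

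Finally, (3) and (4) show that $E^k\ge0$ and $E^k\neq0$. The last inequality of the lemma now follows from (5). □

**Lemma 5** *Let $M$ be positive semidefinite. If Algorithm 1 generates an infinite sequence, then $\sum_kt_k=\infty$.*

**Proof.** We first show that

$$(v^j)^Tz^l+(v^l)^Tz^j\le0\qquad\text{for all }j,l. \tag{6}$$

By (2), $(v^j)^Tz^j=(v^l)^Tz^l=0$. If both steps are Newton steps, the left-hand side of (6) therefore equals

$$-(v^j-v^l)^T(z^j-z^l)=-(v^j-v^l)^TM(v^j-v^l)\le0 .$$

If one of them, say step $j$, is a ray step, then by Lemma 2(a) it equals

$$(v^l)^T(M+M^T)v^j+\chi_l\,q^Tv^j=-\chi_l\|v^j\|^2\le0 .$$

Now assume $\sum_kt_k<\infty$. The series in (4) converge absolutely, so Lemma 4 and (6) give

$$0<\|E^K\|^2\le(X^K)^TY^K=\frac12\sum_{j,l\ge K}s_js_l\left[(v^j)^Tz^l+(v^l)^Tz^j\right]\le0,$$

a contradiction. □

The next lemma takes over the role of the regularity assumption. It explains why $u^\delta$ and $r^\delta$ were defined as orthogonal projections of fixed vectors.

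**Lemma 6** *Let $c\in\mathbb R^n$, let $\{\xi^k\}$ be bounded, and let $\mathcal K$ be an infinite set of indices with $\sum_{k\notin\mathcal K}\|\xi^{k+1}-\xi^k\|<\infty$. For $k\in\mathcal K$, let $c^k$ be the orthogonal projection of $c$ onto an affine subspace $L_k$ from a fixed finite family, and let*

$$\xi^{k+1}=(1-\lambda_k)\xi^k+\lambda_kc^k,\qquad\lambda_k\in(0,1].$$

*If $\sum_{k\in\mathcal K}\lambda_k=\infty$ and $\operatorname{dist}(\xi^k,L_k)\to0$ along $\mathcal K$, then $\liminf_{k\in\mathcal K}\|\xi^k-c^k\|=0$.*

**Proof.** For $k\in\mathcal K$ we have $\xi^{k+1}-c=(c^k-c)+(1-\lambda_k)(\xi^k-c^k)$, and hence

$$\|\xi^{k+1}-c\|^2-\|\xi^k-c\|^2=-\lambda_k(2-\lambda_k)\|\xi^k-c^k\|^2-2\lambda_k(c^k-c)^T(\xi^k-c^k).$$

Since $c^k-c$ is orthogonal to $L_k-c^k$,

$$|(c^k-c)^T(\xi^k-c^k)|\le\|c^k-c\|\operatorname{dist}(\xi^k,L_k)\to0 .$$

Suppose that $\|\xi^k-c^k\|\ge a>0$ for all large $k\in\mathcal K$. Then every sufficiently late step in $\mathcal K$ decreases $\|\xi^k-c\|^2$ by at least $\lambda_ka^2/2$. The changes of this quantity in the other steps are summable, because $\{\xi^k\}$ is bounded. Thus $\|\xi^k-c\|^2\to-\infty$, which is impossible. □

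We can now prove the main result.

**Theorem 7** *Let $M$ be positive semidefinite, and let $q,x^0\in\mathbb R^n$ be arbitrary. For every admissible choice of the sets $\delta_k$ and the stepsizes $t_k$, Algorithm 1 stops after finitely many iterations. It returns a solution if LCP$(q,M)$ is feasible, and otherwise a vector $r$ with $r\ge0$, $M^Tr\le0$ and $q^Tr<0$.*

**Proof.** By Lemma 2, the output is correct whenever the algorithm stops. Assume that it does not stop. By (1), the nonnegative sequence $\|H(x^k)\|^2+\sum_{j\ge k}\eta_j$ decreases in step $k$ by at least $\sigma\theta_k\|H(x^k)\|^2$. Consequently,

$$\{\|H(x^k)\|\}\text{ converges}\qquad\text{and}\qquad\sum_k\theta_k\|H(x^k)\|^2<\infty. \tag{7}$$

We distinguish two cases.

(a) Let $\sum_k\theta_k=\infty$. Then $H(x^k)\to0$ by (7). If $r^\delta\ne0$, the range of $H^\delta$ is an affine subspace that does not contain the origin, by Lemma 2(b). So $\|H^\delta\|$ is bounded away from zero. Since $H^{\delta_k}(x^k)=H(x^k)$, only finitely many ray steps occur. The later iterates lie in the convex hull of one iterate and the finitely many Newton points, so $\{x^k\}$ is bounded.

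Let $\mathcal K$ consist of the Newton steps, and let $L_k$ be the zero set of $H^{\delta_k}$. Then $v^k$ is the projection of $c:=0$ onto $L_k$, and

$$\operatorname{dist}(x^k,L_k)\le\|A_{\delta_k}^\dagger\|\,\|H(x^k)\|\to0 .$$

Lemma 6 applies with $\xi^k=x^k$ and $\lambda_k=t_k$. As there are only finitely many index sets, we find a set $\delta$ and a subsequence of $\mathcal K$ along which $\delta_k=\delta$ and $x^k\to u^\delta$. By continuity, $H(u^\delta)=0$. The algorithm would therefore have stopped when it first selected $\delta$.

(b) Let $\sum_k\theta_k<\infty$, and let $\mathcal K$ consist of the ray steps. By Lemma 5,

$$N_k:=1+\sum_{j\in\mathcal K,\ j<k}t_j\to\infty .$$

Put $\xi^k:=x^k/N_k$. This sequence is bounded, since $\|x^k\|\le\|x^0\|+\sum_{j<k}t_j\|v^j\|$ and the Newton stepsizes are summable. For $k\notin\mathcal K$ we have $\xi^{k+1}-\xi^k=\theta_k(v^k/N_k-\xi^k)$, and the norms of these differences are summable. For $k\in\mathcal K$,

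$$\xi^{k+1}=(1-\lambda_k)\xi^k+\lambda_kv^k\qquad\text{with }\lambda_k:=t_k/N_{k+1}\in(0,1).$$

The partial products of the numbers $1-\lambda_k=N_k/N_{k+1}$ tend to zero, so $\sum_{k\in\mathcal K}\lambda_k=\infty$.

Here $v^k$ is the projection of $c:=-q$ onto $L_k:=\ker A_{\delta_k}$. By (7),

$$A_{\delta_k}\xi^k=\frac{H(x^k)-H^{\delta_k}(0)}{N_k}\to0,$$

so $\operatorname{dist}(\xi^k,L_k)\to0$. Lemma 6 provides a set $\delta$ with $r^\delta\neq0$ and a subsequence of $\mathcal K$ along which $\delta_k=\delta$ and $\xi^k\to r^\delta$. Passing to the limit in

$$\min\{\xi^k,\ M\xi^k+q/N_k\}=H(x^k)/N_k$$

gives $\min\{r^\delta,Mr^\delta\}=0$. Hence $r^\delta\ge0$ and $Mr^\delta\ge0$, and again the algorithm would have stopped in (S.2). □

The requirement $t_k>\tau_k$ cannot be omitted, even if $M$ is positive definite.

**Example 8** Let $n=1$, $M=1/8$, $q=-7/8$, $\sigma=1/2$ and $\eta_k=0$. Instead of using (S.3), let $t_k$ be the largest of the numbers $1,10^{-1},10^{-2},\dots$ that satisfies (1). We claim that this rule generates

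$$x^k=-\prod_{j>k}(1-10^{-j})^{-1},\qquad k=0,1,\dots$$

At $x^k<-1$ the Newton point is $0$, and $\tau_k=1-1/|x^k|$ lies strictly between $10^{-k-1}$ and $10^{-k}/9$. For $10^{-k}\le t\le1$,

$$\frac{H(x^k+t\Delta x^k)}{H(x^k)}=1-\frac t8-\frac{7\tau_k}8>1-\frac t4 ,$$

so (1) fails. The stepsize $10^{-k-1}<\tau_k$ is accepted and leads to $x^{k+1}$. The iterates converge to the kink $-1$, whereas the solution is $7$.

## 4 Application to Harker and Pang's Algorithm

Harker and Pang's kink-avoiding method [8,5] starts at a point where no component of $w$ vanishes. Unless the Newton point solves the problem, it moves beyond the first break point to another point of this kind, subject to the Armijo condition. This is Algorithm 1 with $\eta_k=0$, as long as the matrices $A_{\delta_k}$ are nonsingular. A suitable stepsize exists by Lemma 3(c), because $\tau_k>0$ and at most $n$ stepsizes make a component of $w$ vanish.

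By Theorem 7, this method never runs forever on a monotone problem. It either finds a solution or meets a singular Newton matrix, and Algorithm 1 shows how to continue in the second case.

For the rest of this section let $M$ be a P-matrix, so that all steps are ordinary Newton steps. The matrices

$$A(a):=I-\operatorname{diag}(a)+\operatorname{diag}(a)M,\qquad a\in[0,1]^n,$$

are then nonsingular [7, proof of Theorem 5]. They include all $A_\delta$. We define

$$\omega:=\max_{a\in[0,1]^n}\|(I-M)A(a)^{-1}\|,$$

a variant of the error bound constant of Chen and Xiang [3]. Thus

$$\|w(p)-w(p')\|\le\omega\,\|A(a)(p-p')\|\qquad(p,p'\in\mathbb R^n,\ a\in[0,1]^n). \tag{8}$$

**Theorem 9** *Let $M$ be a P-matrix, and let $q$ and $x^0$ be arbitrary. Algorithm 1, and in particular Harker and Pang's kink-avoiding method, finds the solution of LCP$(q,M)$ after finitely many iterations under either of the following conditions:*

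(a) *$DM$ is positive semidefinite for some diagonal matrix $D$ with positive diagonal.*

(b) *There are $\bar t>0$ and $\varepsilon>0$ with $3\varepsilon\omega<1$ such that $t_k-\tau_k\le\varepsilon t_k$ whenever $t_k<\bar t$.*

**Proof.** Assume that the sequence is infinite. Statement (7) and case (a) in the proof of Theorem 7 apply unchanged, since no ray steps occur. Hence $\sum_kt_k<\infty$, and we may use Lemma 4 and its notation.

(a) By (2),

$$(v^j)^TDz^l+(v^l)^TDz^j=-(v^j-v^l)^TDM(v^j-v^l)\le0 .$$

As in Lemma 5, we obtain the contradiction $0<(E^K)^TDE^K\le(X^K)^TDY^K\le0$.

(b) Fix $\varepsilon'>\varepsilon$ with $3\varepsilon'\omega<1$. Since $t_k\to0$, we can enlarge $K$ so that

$$\frac{t_k-\tau_k}{1-t_k}\le\varepsilon't_k\qquad(k\ge K).$$

For $k\ge K$ put

$$T_k:=1-P_k=\sum_{j\ge k}s_j,\qquad p^k:=X^k/T_k,\qquad g^k:=-E^k/T_k .$$

By (4), $p^k$ lies in the convex hull of the Newton points, and $Mp^k+q=Y^k/T_k$. Moreover, $\bar x=P_kx^k+T_kp^k$ is a convex combination. Since $\delta_k$ is active at both $x^k$ and $\bar x$, it follows that $H^{\delta_k}(p^k)=g^k$. Thus

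$$R:=\sup_{k\ge K}\|g^k\|$$

is finite, and it is positive by Lemma 4. From $H^{\delta_k}(v^k)=0$ and (8) we get

$$\|w(v^k)-w(p^k)\|\le\omega R. \tag{9}$$

By (5), $g_i^k$ equals $(Mp^k+q)_i$, or $p_i^k$, or the maximum of the two, and the alternative does not depend on $k$. A difference $\max\{b,c\}-\max\{b',c'\}$ always lies between $b-b'$ and $c-c'$. Therefore $g^k-g^{k+1}=A(a)(p^k-p^{k+1})$ for some $a\in[0,1]^n$, and (8) yields

$$\|w(p^k)-w(p^{k+1})\|\le2\omega R. \tag{10}$$

Consider an index $i$ with $d_i^k>0$. Then $d_i^k=|w_i(x^{k+1})|$, and the affine function $t\mapsto w_i(x^k+t\Delta x^k)$ has its zero at some $t'\in[\tau_k,t_k)$. So $w_i(v^k)$ and $w_i(x^{k+1})$ have the same sign, and

$$d_i^k=\frac{t_k-t'}{1-t'}\,|w_i(v^k)|\le\varepsilon't_k|w_i(v^k)| .$$

Furthermore $E_i^k>0$ by (4), and (5) forces

$$0=w_i(\bar x)=P_{k+1}w_i(x^{k+1})+T_{k+1}w_i(p^{k+1}).$$

Hence $w_i(p^{k+1})$ and $w_i(v^k)$ have opposite signs, which gives $|w_i(v^k)|\le|w_i(v^k)-w_i(p^{k+1})|$. With (9) and (10) we conclude that

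$$\|d^k\|\le\varepsilon't_k\|w(v^k)-w(p^{k+1})\|\le3\varepsilon'\omega R\,t_k .$$

Inserting this into (4) gives $\|E^k\|\le3\varepsilon'\omega R\,T_k$ for all $k\ge K$. Thus $R\le3\varepsilon'\omega R<R$, a contradiction. □

Condition (a) covers all positive definite matrices and all H-matrices with positive diagonal; see [4, Section 3.3]. The algorithm does not need to know $D$. Likewise, (b) can be enforced without knowing $\omega$: it suffices to require $t_k-\tau_k\le Ct_k^2$ for some fixed $C>0$. This places no restriction on steps with $t_k\ge1/C$.

The version of the method stated in [7, Algorithm 2] solves $H'(x^k;\Delta x)=-H(x^k)$, where $H'$ is the directional derivative. For P-matrices this equation is always solvable [8]. The stepsize is the largest of $1,\rho,\rho^2,\dots$ that satisfies (1) with $\eta_k=0$, where $\rho\in(0,1)$ is fixed. Example 8 shows that this version can fail. Under condition (a), however, it cannot fail if the backtracking is fine enough.

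**Corollary 10** *Let $M$ be a P-matrix satisfying condition (a) of Theorem 9, and let $(1-\rho)\omega\le1-\sigma$. Then Algorithm 2 of [7] with backtracking factor $\rho$ terminates at the solution for every $q$ and every starting point.*

**Proof.** We have $H'(x^k;\Delta x^k)=A_\delta\Delta x^k$ for a set $\delta$ that is active at $x^k+t\Delta x^k$ for all small $t\ge0$. So $\Delta x^k=u^\delta-x^k$ and $\tau_k>0$. If $u^\delta$ is the solution, the full step is accepted.

Otherwise $\tau_k<1$. Let $t$ be the smallest of the numbers $1,\rho,\rho^2,\dots$ that exceeds $\tau_k$. Then $t-\tau_k\le(1-\rho)t$. Each nonzero component of $(1-t)H(x^k)-H(x^k+t\Delta x^k)$ equals $|w_i(x^k+t\Delta x^k)|$, where $w_i$ vanishes at a stepsize in $[\tau_k,t)$. It is therefore at most $(t-\tau_k)|((I-M)\Delta x^k)_i|$. By (8), $\|(I-M)\Delta x^k\|\le\omega\|H(x^k)\|$, so

$$\|H(x^k+t\Delta x^k)\|\le\bigl(1-t+(1-\rho)\omega t\bigr)\|H(x^k)\|\le(1-\sigma t)\|H(x^k)\| .$$

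Thus $t$ satisfies (1), and $t_k\ge t>\tau_k$. The method is therefore an instance of Algorithm 1, and Theorem 9(a) applies. □

Our last example shows that the P-property alone does not suffice in Theorem 9. It also shows that no fixed $\varepsilon$ works for all P-matrices, and that $\varepsilon\omega<1/3$ cannot be relaxed to $\varepsilon\omega\le60$.

**Example 11** Let $\sigma\in(0,1)$ and $\eta_k=0$, and let $\mu>0$ be sufficiently small. Denote by $S$ the cyclic shift $(x_1,x_2,x_3)\mapsto(x_3,x_1,x_2)$, and put

$$M=\begin{pmatrix}\mu&5\mu&0&0\\0&\mu&5\mu&0\\5\mu&0&\mu&0\\0&0&0&1\end{pmatrix},\qquad q=\begin{pmatrix}-\mu\\-\mu\\-\mu\\1\end{pmatrix}.$$

The upper block $\mu(I+5S^T)$ has the principal minors $\mu$, $\mu^2$ and $126\mu^3$, so $M$ is a P-matrix.

The upper block of $A(a)$ can be written as $\Lambda(I+N)$ with $N=5\Gamma S^T$, where $\Lambda$ and $\Gamma$ are diagonal with entries in $[\mu,1]$ and $[0,1]$, respectively. Since $N^3=125\det(\Gamma)I$, we have

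$$(I+N)^{-1}=\frac{I-N+N^2}{1+125\det\Gamma},$$

and this matrix has norm at most $31$. Therefore $\omega\le31(1+6\mu)/\mu$.

Because $w_4\equiv-1$, the index $4$ never belongs to an active set. Let $\tilde w$ consist of the first three components of $w$, and let $S$ act on the first three components of vectors in $\mathbb R^4$. The problem is invariant under $S$. The sets $\{1,2\}$ and $\{2\}$ have the Newton points $u=(-4,1,0,0)$ and $u'=(0,1,0,0)$, with

$$\tilde w(u)=(-4,1,21\mu),\qquad\tilde w(u')=(-4\mu,1,\mu).$$

Set $W_2:=\mu^2$ and solve the linear system

$$W+\tilde w(u)+b\,\tilde w(u')=\tfrac12SW \tag{11}$$

for $W_1$, $W_3$ and $b$. This gives

$$b=\frac{8-42\mu-7\mu^2}{8-14\mu}=1+O(\mu),\qquad W_1=4-7\mu+O(\mu^2),\qquad W_3=-22\mu+O(\mu^2).$$

The vectors $W$, $W+\tilde w(u)$ and $SW/2$ thus have the sign patterns $(+,+,-)$, $(-,+,-)$ and $(-,+,+)$.

Let $\zeta:=\mu/(1-6\mu)$ and $\bar x:=(-\zeta,-\zeta,-\zeta,1)$, so that $\tilde w(\bar x)=0$. For $l\ge0$ and $k\ge0$ define

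$$v^{2l}:=S^lu,\qquad v^{2l+1}:=S^lu',\qquad s_{2l}:=2^{-l}/10,\qquad s_{2l+1}:=b\,s_{2l},$$

$$P_k:=1-\sum_{j\ge k}s_j,\qquad t_k:=\frac{s_k}{P_{k+1}},\qquad x^k:=\frac1{P_k}\Bigl(\bar x-\sum_{j\ge k}s_jv^j\Bigr).$$

Then $P_k>1/2$, $t_k\in(0,1)$ and $x^{k+1}=(1-t_k)x^k+t_kv^k$. Iterating (11) gives

$$P_{2l}\,\tilde w(x^{2l})=s_{2l}S^lW,\qquad P_{2l+1}\,\tilde w(x^{2l+1})=s_{2l}S^l\bigl(W+\tilde w(u)\bigr).$$

By the sign patterns, no iterate lies on a kink, $v^k$ is the Newton point at $x^k$, and every step crosses exactly one kink.

It remains to examine the stepsizes. The point $(P_kx^k+sv^k)/(P_k+s)$ corresponds to the stepsize $s/(P_k+s)$. It lies on the kink for $s=(1-\varepsilon_k)s_k$, where $\varepsilon_k=1-W_1/4$ for even $k$ and $\varepsilon_k=\mu/(2b)$ for odd $k$. Hence $\tau_k\ge(1-\varepsilon_k)t_k$, and for small $\mu$,

$$0<\frac{t_k-\tau_k}{t_k}\le1.8\,\mu\le\frac{60}{\omega}.$$

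The norm of the defect $d^k$ is $(4-W_1)t_k$ for even $k$ and $\mu^2t_k/(2b)$ for odd $k$, so it is at most $8\mu t_k$. Since $\|H(x^k)\|\ge x_4^k\ge1$, we obtain

$$\|H(x^{k+1})\|\le(1-t_k+8\mu t_k)\|H(x^k)\| .$$

This implies (1) as soon as $8\mu\le1-\sigma$. Thus $\{x^k\}$ is an infinite run of Algorithm 1. Its limit $\bar x$ does not solve LCP$(q,M)$.

## 5 Final Remarks

For monotone problems, the local theorem of Fischer and Kanzow has a global counterpart that needs neither regularity nor solvability, provided that each step passes the first kink and singular systems are treated by least squares. The proof combines two observations. The concavity of $H$ and the monotonicity of $M$ prevent the stepsizes from being summable. Once they are not summable, projecting a fixed vector, rather than the current iterate, forces one of the finitely many vectors $u^\delta$ and $r^\delta$ to pass the stopping test.

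Our arguments give no bound on the number of iterations. They also do not replace the local theorem of [7] for matrices that are neither positive semidefinite nor P-matrices. We do not know whether Theorems 7 and 9(b) have a common extension to all sufficient matrices. By Example 11, such an extension would have to restrict the stepsizes.
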